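\documentclass{article}
\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage{lmodern,amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{optimizationproblem}[theorem]{Optimization Problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\Corr}{Corr}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}

\title{\textbf{Sharp bounds on top-weighted rank correlations and on
Pearson's correlation at fixed Kendall's tau}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
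Blest's rank correlation, the top-down coefficient of Iman and Conover, and
Pearson's correlation for marginals with decreasing densities all integrate a
copula against a weight that is non-increasing in both ranks. We ask how large
such a correlation can be when Kendall's tau is prescribed. We prove that every
copula is dominated, on average and for all these weights at once, by a random
ordinal sum of countermonotonic copulas with the same mean value of tau. This
reduces every sharp linear upper bound to a problem about partitions of an
interval. For a nonparametric class of unbounded weights we then determine the
exact upper boundary of the attainable region. In particular, we find the largest
Pearson correlation compatible with any given tau for marginals with concave Mills
ratios, which include exponential and Pareto laws. The extremal copula is unique.
It reverses infinitely many blocks, whose endpoints solve an explicit recursion.
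\end{abstract}

\section{Introduction}\label{sec:intro}

The exact region of two dependence measures records how much the value of one
restricts the other. For Kendall's $\tau$ and Spearman's $\rho$, the first
restrictions are due to Daniels \cite{daniels} and to Durbin and Stuart
\cite{durbin}, and the region was found by Schreyer, Paulin and Trutschnig
\cite{spt}. Blest's rank correlation $\nu$ \cite{blest} and its symmetrization
$\eta$ \cite{genest} give extra weight to the leading ranks. Rockel determined the
region of $\nu$ with Chatterjee's $\xi$ \cite{rockel1}, and later the regions of
$\nu$ with $\rho$ and $\eta$ \cite{rockel2} and of $\eta$ with $\rho$, $\xi$ and
Blomqvist's beta \cite{rockel3}. The boundaries in these three papers come from
convex optimization problems. Here we compare a whole class of top-weighted
coefficients with Kendall's tau, which is neither a convex nor a concave function
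of the copula.

Write $\CC$ for the set of bivariate copulas, $M(u,v)=\min\{u,v\}$ and
$W(u,v)=\max\{u+v-1,0\}$. Small values of $u$ and $v$ represent leading ranks. A
\emph{weight} is a function $\kappa\colon(0,1)^2\to[0,\infty)$ that is
non-increasing in each argument and satisfies $\iint\kappa\,(M-W)<\infty$. The
associated \emph{defect} of a copula is
\[
 D_\kappa(C):=\int_0^1\!\!\int_0^1\kappa(u,v)\bigl(M(u,v)-C(u,v)\bigr)\de u\de v .
\]
Thus $\rho=1-12D_1$, $\nu=1-24D_{1-u}$ and $\eta=1-12D_{2-u-v}$.

Pearson's correlation has the same form. Let $X$ and $Y$ have finite standard
deviations $\sigma_X,\sigma_Y$, survival functions $\bar F_X,\bar F_Y$, and
densities $f_X,f_Y$ that are non-increasing on their supporting intervals. If $C$
is the copula of $(\bar F_X(X),\bar F_Y(Y))$, then Hoeffding's covariance identity
gives
\begin{equation}\label{eq:pearson}
 \Corr(X,Y)=r_{\max}-\frac{D_\kappa(C)}{\sigma_X\sigma_Y},\qquad
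 \kappa(u,v)=\frac{1}{f_X(\bar F_X^{-1}(u))\,f_Y(\bar F_Y^{-1}(v))},
\end{equation}
where $r_{\max}$ is the comonotonic correlation. For standard exponential
marginals this is $1-D_{1/(uv)}$, the population version of the top-down
coefficient \cite{iman}.

The upper boundary of the region between $\tau$ and any of these correlations is
therefore described by
\[
 d_\kappa(t):=\min\{D_\kappa(C):C\in\CC,\ \tau(C)=t\},\qquad t\in[-1,1].
\]
For \eqref{eq:pearson}, this is the classical problem of attainable correlations
for given marginals \cite{ems}, with Kendall's tau prescribed in addition.
Pointwise bounds on copulas with given $\tau$ are known \cite{nqru} and have been
used to bound the value-at-risk of a sum \cite{kaas}. They do not determine
$d_\kappa$: for every $t\ge0$, the best pointwise upper bound is $M$.

A \emph{block copula} is an ordinal sum of copies of $W$ whose blocks become
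shorter towards the leading ranks. It is specified by the sequence $\bx$ of block
endpoints and denoted by $C_\bx$, see Section~\ref{sec:family}. Our first result
holds for all weights simultaneously.

\begin{theorem}[Domination by block copulas]\label{thm:domination}
For every $C\in\CC$ there is a random block copula $C_\bx$ such that
\[
 \mathbb E\,\tau(C_\bx)=\tau(C)\qquad\text{and}\qquad
 \mathbb E\,D_\kappa(C_\bx)\le D_\kappa(C)\quad\text{for every weight }\kappa .
\]
Consequently, for a continuous convex function $\psi$ on $[-1,1]$, the inequality
$D_\kappa\ge\psi(\tau)$ holds for all copulas if and only if it holds for all
block copulas.
\end{theorem}

This identifies the greatest convex minorant of $d_\kappa$. For $\kappa=1$ the
function $d_\kappa$ is not convex \cite{spt}. The situation changes when the
leading ranks carry enough weight. We call a weight \emph{steep} if it is positive
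and continuously differentiable and its elasticity
\[
 \gamma(u,v):=-\frac{u\,\partial_1\kappa(u,v)+v\,\partial_2\kappa(u,v)}{\kappa(u,v)}
\]
is non-decreasing in each argument, with $\gamma_0:=\inf\gamma>1$.

\begin{theorem}[Exact boundary for steep weights]\label{thm:boundary}
Let $\kappa$ be steep, put $\lambda^*:=\iint_{u+v<1}\kappa\in(0,\infty]$, and let
$(C_\lambda)_{0<\lambda<\lambda^*}$ be the block copulas defined in
Theorem~\ref{thm:family}. Then $\lambda\mapsto\tau(C_\lambda)$ is a decreasing
bijection from $(0,\lambda^*)$ onto $(-1,1)$, and
\[
 d_\kappa\bigl(\tau(C_\lambda)\bigr)=D_\kappa(C_\lambda).
\]
The function $d_\kappa$ is strictly convex. If both partial derivatives of
$\kappa$ are negative everywhere, then $C_\lambda$ is the only copula that attains
this boundary point.
\end{theorem}

\begin{corollary}[Largest Pearson correlation at fixed $\tau$]\label{cor:pearson}
Consider two marginal laws with finite variance. Suppose that each is supported on
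a half-line $(\alpha,\infty)$, has a positive $C^1$ density $f$ there, and has a
concave Mills ratio $\bar F/f$. Then the weight in \eqref{eq:pearson} is steep.
For every $t\in(-1,1)$, the largest correlation of a pair $(X,Y)$ with these
marginals and with Kendall's tau equal to $t$ is
\[
 r_{\max}-\frac{D_\kappa(C_\lambda)}{\sigma_X\sigma_Y},
 \qquad\text{where }\tau(C_\lambda)=t,
\]
and exactly one joint law attains it. This applies to any combination of
exponential laws, Pareto laws with finite variance, and gamma or Weibull laws with
shape at most one.
\end{corollary}

Two questions are not settled here. For weights that are not steep we obtain only
the convex minorant of $d_\kappa$. We also do not determine the smallest
correlation at fixed $\tau$, which requires different copulas
(Remark~\ref{rem:needed}).

Up to a reflection, finite block copulas in which all but one of the blocks have
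equal length are the ``prototypes'' of \cite{spt}, and we follow that paper in
working with inversions of shuffles. Its proof rests on a cubic formula for $\rho$
in the lengths of the pieces, which is not available for general weights. We use a
pair of opposite moves on permutations instead. This is in the spirit of the
symmetrization arguments that give layered optimizers in pattern packing
\cite{albert}. The comparison of sequences behind Theorem~\ref{thm:boundary}
borrows the use of a twist condition from Aubry--Mather theory \cite{bangert}.

Section~\ref{sec:family} describes the extremal family.
Section~\ref{sec:optimization} presents the optimization problem that it solves,
the combinatorial lemma behind Theorem~\ref{thm:domination}, and an application to
Blest's coefficient. Section~\ref{sec:proofs} contains the proofs.

\section{A copula family for the boundary}\label{sec:family}

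Let $\bx=(x_k)_{k\ge0}$ satisfy $1=x_0\ge x_1\ge\dots\ge0$, and put
$l_k:=x_{k-1}-x_k$. For a uniform random variable $U$, let $C_\bx$ be the copula
of $(U,V)$, where
\[
 V:=\begin{cases}
 x_{k-1}+x_k-U,& x_k<U\le x_{k-1},\\
 U,& U\le\lim_k x_k .
 \end{cases}
\]
Denote by $\XX$ the set of sequences with $l_1\ge l_2\ge\cdots$. The block copulas
are the $C_\bx$ with $\bx\in\XX$. For $0\le a\le b\le1$, define
\begin{align*}
 g(a,b)&:=\int_a^b\kappa(u,a+b-u)\de u, &
 c(a,b)&:=\iint_{a<y<z<b}g(y,z)\de y\de z,\\
 A(a,b)&:=\int_a^b g(a,z)\de z, &
 B(a,b)&:=\int_a^b g(y,b)\de y .
\end{align*}
Thus $A(a,b)$ and $B(a,b)$ are the integrals of $\kappa$ over the parts of
$[a,b]^2$ below and above its antidiagonal, and $\lambda^*=A(0,1)$. Since $\kappa$
is monotone, both $g(y,z)$ and $g(y,y+h)$ are non-increasing in $y$.

\begin{lemma}\label{lem:blocks}
Let $\kappa$ be a weight.
\begin{enumerate}[label=(\roman*)]
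\item Whether or not the lengths $l_k$ are ordered,
\begin{equation}\label{eq:values}
 \tau(C_\bx)=1-2\sum_{k\ge1}l_k^2,\qquad
 D_\kappa(C_\bx)=\sum_{k\ge1}c(x_k,x_{k-1}).
\end{equation}
\item If $l_k<l_{k+1}$, then exchanging these two lengths does not increase
$D_\kappa(C_\bx)$.
\item The set $\XX$ is compact in the product topology, and both functions in
\eqref{eq:values} are continuous on it.
\end{enumerate}
\end{lemma}

The boundary family is singled out by a recursion and a condition at infinity. Put
$K(t):=\int_t^1\kappa(u,u)\de u$.

\begin{theorem}[The extremal family]\label{thm:family}
Let $\kappa$ be steep and $0<\lambda<\lambda^*$. There is exactly one sequence
$\bx^\lambda\in\XX$ with positive terms such that
\begin{equation}\label{eq:recursion}
 \lambda\,(x_{k-1}-2x_k+x_{k+1})=A(x_k,x_{k-1})-B(x_{k+1},x_k),\qquad k\ge1,
\end{equation}
and
\begin{equation}\label{eq:tail}
 \lim_{k\to\infty}\frac{K(x_k)}{k}=\frac{3\lambda}{2}.
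\end{equation}
We write $C_\lambda:=C_{\bx^\lambda}$.
\end{theorem}

\begin{example}[Exponential marginals]\label{ex:exponential}
For $\kappa(u,v)=1/(uv)$ we have $\gamma=2$, $\lambda^*=\infty$ and
$g(a,b)=2\log(b/a)/(a+b)$. With $\theta=\log(b/a)$, integration and Euler's
identity for the homogeneous function $c$ give
\[
 A=\int_0^\theta\frac{2s\de s}{1+e^{-s}},\qquad
 B=\int_0^\theta\frac{2s\de s}{1+e^{s}},\qquad c=bB-aA .
\]
Condition \eqref{eq:tail} becomes $kx_k\to2/(3\lambda)$.
\end{example}

\section{\texorpdfstring{Maximizing a top-weighted correlation at fixed $\tau$}
{Maximizing a top-weighted correlation at fixed tau}}\label{sec:optimization}

The supporting lines of $d_\kappa$ with negative slope correspond to the following
problem.

\begin{optimizationproblem}\label{opt:main}
Given a weight $\kappa$ and $\lambda>0$, maximize over $C\in\CC$
\[
 \LL_\lambda(C):=\frac{\lambda}{4}\bigl(1-\tau(C)\bigr)-D_\kappa(C).
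\]
\end{optimizationproblem}

The objective is an indefinite quadratic functional. Stationarity therefore does
not imply optimality, in contrast to the problem for $\xi$ in \cite{rockel1}. The
global information comes from a statement about finite rankings.

A permutation $\pi$ of $\{1,\dots,N\}$ is \emph{layered} if it reverses each
member of some partition of this set into intervals. Let $\inv(\pi)$ be its number
of inversions. An $N\times N$ array $s$ is \emph{admissible} if its mixed
differences
\[
 s(i+1,p+1)-s(i+1,p)-s(i,p+1)+s(i,p)
\]
are non-negative and non-decreasing in both $i$ and $p$. We write
$s(\pi):=\sum_i s(i,\pi(i))$.

\begin{lemma}[Two opposite moves]\label{lem:moves}
If $\pi$ is not layered, then there are permutations $\pi'$ and $\pi''$ such that
\[
 \inv(\pi')+\inv(\pi'')=2\inv(\pi)\qquad\text{and}\qquad
 s(\pi')+s(\pi'')\ge2s(\pi)
\]
for every admissible array $s$. The inequality is strict if all mixed differences
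of $s$ are positive.
\end{lemma}

Choosing repeatedly between $\pi'$ and $\pi''$ with a fair coin leads to
Theorem~\ref{thm:domination}, and to its analogue for rankings of any fixed
length. Optimization Problem~\ref{opt:main} is hence always solved by a block
copula. For steep weights there is only one such solution, so it cannot jump as
$\lambda$ varies. This is why the supporting lines reach every value of $\tau$.

\begin{theorem}[Solution to Optimization Problem~\ref{opt:main}]\label{thm:solution}
Let $\kappa$ be steep. Exactly one block copula solves Optimization
Problem~\ref{opt:main}. It is $C_\lambda$ if $\lambda<\lambda^*$, and $W$ if
$\lambda\ge\lambda^*$.
\end{theorem}

For bounded weights, Theorem~\ref{thm:domination} still yields sharp constants.
Blest's coefficient illustrates this.

\begin{corollary}\label{cor:blest}
Every copula satisfies $|\nu-\tau|\le16/27$ and $\eta-\tau\le16/27$. Both bounds
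are attained by the block copula with lengths $2/3$ and $1/3$.
\end{corollary}

\begin{remark}[The role of monotonicity]\label{rem:needed}
The conclusion of Theorem~\ref{thm:domination} fails for normal marginals, even if
the blocks may appear in any order. In that case $\kappa(u,v)=w(u)w(v)$, where
$w(u)$ lies between constant multiples of $1/(\bar u\sqrt{\log(1/\bar u)})$ and
$1/\bar u$, with $\bar u=\min\{u,1-u\}$. Modify $W$ by moving its mass in
$[0,m]\times[1-m,1]$ to the increasing diagonal of this square. The resulting
copula has $\tau=-1+2m^2$, and $\iint\kappa\,(C-W)$ is at least of order
$m/\log(1/m)$ as $m\downarrow0$.

By contrast, an ordinal sum $C$ of copies of $W$ with $\tau=-1+2\varepsilon$ has a
block of length at least $1-\varepsilon$. Hence
$C-W\le\min\{2\varepsilon,\bar u,\bar v\}$ and
$\iint\kappa\,(C-W)=O(\varepsilon^{3/4})$. By Jensen's inequality, random ordinal
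sums with mean tau $-1+2m^2$ achieve only $O(m^{3/2})$. The same estimates apply
to $\kappa(u,v)=1/(u(1-v))$, which after a reflection describes the
\emph{smallest} correlation for exponential marginals.
\end{remark}

Table~\ref{tab:values} shows how strongly the bound depends on the marginals.

\begin{table}[htbp]
\centering
\begin{tabular}{lrrr}
\toprule
Marginals & $\tau=-1/2$ & $\tau=0$ & $\tau=1/2$\\
\midrule
Uniform \cite{spt} & $-1/4$ & $1/2$ & $7/8$\\
Exponential & $0.55$ & $0.85$ & $0.97$\\
\bottomrule
\end{tabular}
\caption{Largest Pearson correlation at fixed Kendall's tau. The second row is a
rounded numerical evaluation of Example~\ref{ex:exponential}, with
$\lambda\approx3.7$, $1.5$ and $0.56$. It is not used in the proofs.}
\label{tab:values}
\end{table}

\section{Proofs}\label{sec:proofs}

We begin with block copulas and Theorem~\ref{thm:domination}, then analyze the
recursion, and finally derive the boundary and the corollaries. We use two
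standard facts \cite{nelsen}: $\CC$ is compact under uniform convergence, and
\[
 \tau(C)=1-4\,\mathbb P(U<U',\,V>V'),
\]
for independent pairs $(U,V),(U',V')\sim C$, is continuous on $\CC$. Each
$D_\kappa$ is continuous as well, by dominated convergence.

\subsection{Proofs for block copulas and Theorem~\ref{thm:domination}}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
(i) Almost surely, two points are discordant exactly when they lie in the same
block. This gives the formula for $\tau$. On the square $[a,b]^2$ belonging to a
block,
\[
 (M-C_\bx)(u,v)=\min\{u,v\}-\max\{a,u+v-b\},
\]
and $M-C_\bx$ vanishes outside these squares. In the triple integral defining
$c(a,b)$, substitute $v=y+z-u$ for $z$. Then $y$ ranges from $\max\{a,u+v-b\}$ to
$\min\{u,v\}$, which proves the formula for $D_\kappa$.

(ii) Let the two blocks fill $[a,b]$ and meet at $x$. Their joint defect equals
\[
 c(a,b)-\int_0^{b-a}\!\int_{J_h(x)}g(y,y+h)\de y\de h,\qquad
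 J_h(x):=(x-h,x)\cap(a,b-h).
\]
The exchange replaces $x$ by $a+b-x<x$. This moves $J_h(x)$ weakly to the left
without changing its length, so the subtracted integral does not decrease.

(iii) The set $\XX$ is closed in a product of compact intervals. The function
$M-C_\bx$ is a sum of disjointly supported terms, each depending continuously on
$\bx$, and the $k$th term is at most $l_k\le1/k$. Hence $\bx\mapsto C_\bx$ is
continuous for the uniform norm.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moves}]
\emph{Step 1: Locating the first irregularity.}
Let $m\ge0$ be the largest integer such that $\pi$ restricts to a layered
permutation of $\{1,\dots,m\}$. Then $m<N$. Let $i>m$ be the largest index such
that $\pi(m+1),\dots,\pi(i)$ decrease in steps of one. The maximality of $m$ gives
$\pi(i)>m+1$, so there is a least $j>i$ with $\pi(j)<\pi(i)$. Put $p:=\pi(j)$ and
$q:=\pi(i)$.

Indices $k\le m$ have $\pi(k)<p$, and indices $m<k<j$ have $\pi(k)\ge q$.
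Consequently,
\begin{equation}\label{eq:pair}
 p<v<q\ \Longrightarrow\ \pi^{-1}(v)>j,
 \qquad\qquad
 i<k<j\ \Longrightarrow\ \pi(k)>q .
\end{equation}
By the maximality of $i$, we have $q>p+1$ or $j>i+1$. Inverting the permutation
and transposing the array exchanges $(i,j)$ with $(p,q)$ and exchanges the two
statements in \eqref{eq:pair}. It preserves inversion numbers, scores and
admissibility. Since only \eqref{eq:pair} is used below, we may assume $q>p+1$.

\smallskip
\emph{Step 2: The two moves.}
Write $k_v:=\pi^{-1}(v)$ for $p<v<q$. Let $\pi'$ and $\pi''$ agree with $\pi$
except that
\[
 \pi'(j)=q-1,\quad\pi'(k_v)=v-1,
 \qquad\qquad
 \pi''(i)=p+1,\quad\pi''(k_v)=v+1 .
\]
As $i<j<k_v$, the first move creates exactly the inversions $(j,k_v)$, and the
second removes exactly the inversions $(i,k_v)$. The two changes of $\inv$ cancel.

Replacing $s(k,v)$ by $s(k,v)-s(j,v)$ changes all scores by the same constant and
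leaves the mixed differences unchanged. We may thus assume that row $j$ vanishes.
Summing mixed differences then shows that $s(k,\cdot)$ is convex for $k>j$ and
that $s(i,\cdot)$ is non-increasing. Therefore
\begin{align*}
 s(\pi')+s(\pi'')-2s(\pi)
 ={}&\sum_{p<v<q}\bigl(s(k_v,v-1)-2s(k_v,v)+s(k_v,v+1)\bigr)\\
 &+s(i,p+1)-s(i,q)\ \ge\ 0 .
\end{align*}
If the mixed differences are positive, then so is $s(i,p+1)-s(i,q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:domination}]
\emph{Step 1: Finite rankings.}
Consider the Markov chain that moves from a non-layered $\pi$ to $\pi'$ or $\pi''$
with probability $1/2$ each, and that stops at layered permutations. Apply
Lemma~\ref{lem:moves} to the integer array $s(i,p)=ip$. This bounded score
increases in conditional mean by at least $1/2$ at each step, so the chain stops
almost surely. Along the chain, $\inv$ is a bounded martingale and every
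admissible score is a bounded submartingale. Started at $\pi$, its final state
$\sigma$ therefore satisfies
\begin{equation}\label{eq:finite}
 \mathbb E\inv(\sigma)=\inv(\pi),\qquad
 \mathbb E\,s(\sigma)\ge s(\pi)\quad\text{for every admissible }s .
\end{equation}

\smallskip
\emph{Step 2: Shuffles.}
Let $C^\pi$ be the copula that spreads mass $1/N$ uniformly on each segment
\[
 z_{i,p}(\theta):=\Bigl(1-\frac{i-\theta}{N},\ 1-\frac{p-1+\theta}{N}\Bigr),
 \qquad 0\le\theta\le1,
\]
with $p=\pi(i)$. The cells are thus numbered from the trailing ranks, and
$\tau(C^\pi)=1-(4\inv(\pi)+2N)/N^2$. For a bounded weight $\kappa$, put
\[
 S(u,v):=\int_u^1\!\!\int_v^1\kappa,\qquad
 s(i,p):=\frac1N\int_0^1S\bigl(z_{i,p}(\theta)\bigr)\de\theta .
\]
Fubini's theorem gives $\iint\kappa\,C^\pi=s(\pi)$. Up to the factor $1/N$, a
mixed difference of $s$ is an average of integrals of $\kappa$ over squares of
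side $1/N$. These squares move to the left as $i$ increases and downwards as $p$
increases, so $s$ is admissible.

For layered $\sigma$, the copula $C^\sigma$ is a finite ordinal sum of copies of
$W$. By Lemma~\ref{lem:blocks}, sorting its blocks preserves $\tau$ and increases
no defect. Hence \eqref{eq:finite} proves the theorem for $C^\pi$ and all bounded
weights. Monotone convergence, applied to $\min\{\kappa,n\}$, extends it to all
weights.

\smallskip
\emph{Step 3: General copulas.}
Every $C\in\CC$ is a uniform limit of copulas $C^{\pi_N}$. Indeed, by the almost
sure convergence of the empirical copula, we may take the rank permutations of a
sample from $C$. The corresponding laws on the compact space $\XX$ have a weakly
convergent subsequence. Its limit has the required properties by
Lemma~\ref{lem:blocks}(iii) and the continuity of $\tau$ and $D_\kappa$ on $\CC$.
The last assertion of the theorem follows from Jensen's inequality.
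\end{proof}

\subsection{Proofs of Theorems~\ref{thm:family} and~\ref{thm:solution}}

In this subsection $\kappa$ is steep and $\lambda>0$ is fixed. For $0<y<z<1$, put
\[
 m(y,z):=\kappa(y,z)+\kappa(z,y),\qquad
 G(y,z):=\int_y^z\bigl((\gamma-1)\kappa\bigr)(u,y+z-u)\de u .
\]
Direct differentiation gives $\partial_2g-\partial_1g=m$, and differentiating
$g(sy,sz)$ at $s=1$ gives $y\,\partial_1g+z\,\partial_2g=-G$. It follows that
\begin{equation}\label{eq:derivatives}
 (y+z)\,\partial_2g=ym-G,\qquad
 \partial_1g<0,\qquad
 \partial_1g+\partial_2g<0,\qquad
 z\,\partial_2g>-G .
\end{equation}
Since $\gamma>1$, the function $s\mapsto s\kappa(su,sv)$ is decreasing. Hence
\begin{equation}\label{eq:scaling}
 s\mapsto g(sy,sz)\quad\text{and}\quad s\mapsto sy\,m(sy,sz)
 \quad\text{are non-increasing,}
\end{equation}
the first also for $y=0$. Finally, fix $x\in(0,1)$ and let
$\beta:=\gamma(x,x)-1>0$. The monotonicity of $\gamma$ gives
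\begin{equation}\label{eq:beta}
 G(y,z)\le\beta g(y,z)\ \text{ if }z\le x,\qquad
 G(y,z)\ge\beta g(y,z)\ \text{ if }y\ge x .
\end{equation}

For $0\le a<x<b\le1$, define
\[
 E(a,x,b):=\lambda(a+b-2x)-A(x,b)+B(a,x).
\]
We call $(a,x,b)$ \emph{balanced} if $E(a,x,b)=0$ and $b-x\ge x-a$. A strictly
decreasing sequence in $\XX$ satisfies \eqref{eq:recursion} exactly when all its
triples $(x_{k+1},x_k,x_{k-1})$ are balanced.

\begin{lemma}[Twist condition]\label{lem:twist}
Let $(a,x,b)$ be balanced.
\begin{enumerate}[label=(\roman*)]
\item We have $b-x>x-a$ and $\int_{2x-a}^b\bigl(g(x,z)-\lambda\bigr)\de z>0$.
Moreover, $A(0,y)>\lambda y$ for all $y\in(0,b]$.
\item If $(a',a,x)$ is also balanced for some $a'$, then $g(a,x)>\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:derivatives}, $g(x-h,x)>g(x,x+h)$ for $0<h<x-a$. Integrating
gives $B(a,x)>A(x,2x-a)$, and so
\[
 \lambda\bigl(b-(2x-a)\bigr)=A(x,b)-B(a,x)<\int_{2x-a}^b g(x,z)\de z .
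\]
This proves the first two claims. The function $g(0,\cdot)$, which may be
infinite, is non-increasing by \eqref{eq:scaling} and is at least $g(x,\cdot)$ on
$[x,b]$. Its mean over $[0,y]$ is therefore at least its mean over $[2x-a,b]$,
which exceeds $\lambda$.

(ii) Suppose that $g(a,x)\le\lambda$. By (i), $g(a,\cdot)$ exceeds $\lambda$
somewhere in $(a,x)$. Hence there is $y\in(a,x]$ with $g(a,y)=\lambda$ and
$\partial_2g(a,y)\le0$. Also $g(x,x)=0$, and $g(x,\cdot)$ exceeds $\lambda$
somewhere in $(x,b)$. Hence there is $z\in(x,b)$ with $g(x,z)>\lambda$ and
$\partial_2g(x,z)\ge0$.

If $z/x\le y/a$, then \eqref{eq:scaling} and $\partial_1g<0$ yield
$g(x,z)\le g(xy/z,y)\le g(a,y)$. If $z/x>y/a$, then
\eqref{eq:derivatives}--\eqref{eq:beta} and the monotonicity of $\kappa$ yield
\[
 \beta g(x,z)\le G(x,z)\le x\,m(x,z)\le a\,m(a,az/x)\le a\,m(a,y)
 \le G(a,y)\le\beta g(a,y).
\]
Both cases contradict $g(x,z)>\lambda=g(a,y)$.
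\end{proof}

\begin{lemma}[Shrinking a balanced triple]\label{lem:shrink}
If $(a,x,b)$ is balanced and $a>0$, then $E(sa,sx,s'b)<0$ whenever $0<s<s'\le1$.
\end{lemma}

\begin{proof}
We first show that at every balanced triple with $a>0$, the derivatives at
$\theta=1$ of both $E(\theta a,\theta x,\theta b)$ and $E(\theta a,\theta x,b)$
are positive. Put $\Delta:=a+b-2x>0$. Since $E=0$, these derivatives are
\[
 R:=\int_x^bG(x,z)\de z-\int_a^xG(y,x)\de y
 \qquad\text{and}\qquad
 R+b\bigl(g(x,b)-\lambda\bigr),
\]
respectively. For $b=1$ the first derivative is one-sided, and both formulas
extend from $b<1$ by continuity. Indeed, $\partial_2A(x,b)=g(x,b)$ and
$\partial_1A(x,b)=g(x,b)-\int_x^bm(x,z)\de z$ are continuous up to $b=1$.

By \eqref{eq:beta}, $R\ge\beta\bigl(A(x,b)-B(a,x)\bigr)=\beta\lambda\Delta>0$.
This settles both derivatives if $g(x,b)\ge\lambda$.

Suppose now that $g(x,b)<\lambda$. The function
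$y\mapsto\int_y^b(g(x,z)-\lambda)\de z$ is negative just below $b$, and it is
positive at $2x-a$ by Lemma~\ref{lem:twist}(i). Let $z_0$ be its largest zero
below $b$. Then $g(x,z_0)\ge\lambda$ and
\[
 \int_{z_0}^bg(x,z)\de z=\lambda(b-z_0)\le\lambda\Delta=A(x,b)-B(a,x),
\]
so $A(x,z_0)\ge B(a,x)$. We use \eqref{eq:beta}, then the last inequality in
\eqref{eq:derivatives}, and then integrate by parts:
\begin{align*}
 R\ \ge\ \int_{z_0}^bG(x,z)\de z
 \ &>\ -\int_{z_0}^bz\,\partial_2g(x,z)\de z\\
 &=\ z_0\,g(x,z_0)-b\,g(x,b)+\lambda(b-z_0)
 \ \ge\ b\bigl(\lambda-g(x,b)\bigr).
\end{align*}
Thus the second derivative is positive in this case too.

Now follow the path $(\theta a,\theta x,\max\{\theta,s'\}b)$ as $\theta$ decreases
from $1$ to $s$. The right interval remains longer than the left one, so every
zero of $E$ on the path is a balanced triple. At every such zero, the one-sided
derivatives in $\theta$ are positive. Hence $E$ becomes negative immediately and
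cannot return to zero.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comparison}
At most one sequence in $\XX$ with positive terms satisfies both
\eqref{eq:recursion} and \eqref{eq:tail}.
\end{lemma}

\begin{proof}
Such a sequence tends to zero by \eqref{eq:tail}, so all its lengths are positive.
Suppose that $\bx$ and $\tilde\bx$ are two different ones, and put
$q_k:=x_k/\tilde x_k$. After exchanging them if necessary, the first index $k$ at
which they differ satisfies $q_k<q_{k-1}=1$.

We claim that $q_k<q_{k-1}\le1$ implies $q_{k+1}<q_k$. Lemma~\ref{lem:shrink},
applied to $(\tilde x_{k+1},\tilde x_k,\tilde x_{k-1})$, gives
\[
 E(q_k\tilde x_{k+1},x_k,x_{k-1})<0=E(x_{k+1},x_k,x_{k-1}).
\]
For $0<a\le x_{k+1}$, Lemma~\ref{lem:twist}(ii) gives
$\partial_aE(a,x_k,x_{k-1})=\lambda-g(a,x_k)<0$, so $E(a,x_k,x_{k-1})\ge0$. It
follows that $q_k\tilde x_{k+1}>x_{k+1}$, as claimed.

By induction there is $\theta<1$ with $x_k\le\theta\tilde x_k$ for all large $k$.
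Moreover,
\[
 K(\theta t)\ge\theta\int_t^1\kappa(\theta u,\theta u)\de u
 \ge\theta^{1-\gamma_0}K(t).
\]
Thus $\liminf_k K(x_k)/K(\tilde x_k)\ge\theta^{1-\gamma_0}>1$, which contradicts
\eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:family} and~\ref{thm:solution}]
By Lemma~\ref{lem:blocks}, the function
\begin{equation}\label{eq:lagrangian}
 \LL_\lambda(C_\bx)=\sum_{k\ge1}\ \iint_{x_k<y<z<x_{k-1}}
 \bigl(\lambda-g(y,z)\bigr)\de y\de z
\end{equation}
attains its maximum on $\XX$. Let $\bx$ be any maximizer. By
Theorem~\ref{thm:domination}, $C_\bx$ is optimal among all copulas, so we may
perturb $\bx$ without keeping the lengths ordered.

\smallskip
\emph{Step 1: First-order conditions.}
We have $x_k\to0$. Otherwise, reversing an additional interval of length
$\varepsilon$ in the middle of $(0,\lim_kx_k)$ would gain
$\lambda\varepsilon^2/2-O(\varepsilon^3)$.

Splitting a block $[a,b]$ at $a+\varepsilon$ changes \eqref{eq:lagrangian} by
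\[
 \int_a^{a+\varepsilon}\!\!\int_{a+\varepsilon}^b\bigl(g(y,z)-\lambda\bigr)\de z\de y
 \ \ge\ \varepsilon\bigl(A(a+\varepsilon,b)-\lambda(b-a-\varepsilon)\bigr).
\]
Letting $\varepsilon\downarrow0$ and using Fatou's lemma, we find that every block
satisfies
\begin{equation}\label{eq:split}
 A(a,b)\le\lambda(b-a).
\end{equation}

If $k\ge1$ and $x_k>0$, then both adjacent blocks have positive length. The
derivative of \eqref{eq:lagrangian} in $x_k$ is $-E(x_{k+1},x_k,x_{k-1})$, so this
triple is balanced. This includes the case $x_{k+1}=0$. Indeed, $B(0,x)/x^2$ is
the integral of $\kappa(xu,xv)$ over a fixed triangle, hence monotone in $x$. It
is finite because $\int_0^1B(0,x)\de x=c(0,1)<\infty$, and it is continuous by
dominated convergence.

\smallskip
\emph{Step 2: One block or infinitely many.}
If $x_1=0$, then $C_\bx=W$, and \eqref{eq:split} gives $\lambda\ge\lambda^*$. If
$x_1>0$, then Lemma~\ref{lem:twist}(i) gives $A(0,y)>\lambda y$ for all
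$y\in(0,1]$. In this case $\lambda<\lambda^*$, and \eqref{eq:split} shows that no
block has left endpoint zero. Hence $C_\bx=W$ for $\lambda\ge\lambda^*$, while for
$\lambda<\lambda^*$ all $x_k$ are positive and satisfy \eqref{eq:recursion}.

\smallskip
\emph{Step 3: The condition at infinity.}
Let $\lambda<\lambda^*$ and write $\kappa_0(u):=\kappa(u,u)$. Since $\gamma_0>1$,
we have $u\kappa_0(u)\to\infty$ as $u\downarrow0$. Since $\gamma(u,u)$ is bounded
near zero, $\kappa_0(u/2)/\kappa_0(u)$ is bounded there, and
$\kappa_0(u)/\kappa_0(v)\to1$ whenever $u,v\to0$ with $u/v\to1$. Also
$\kappa_0(b)\le\kappa\le\kappa_0(a)$ on $[a,b]^2$.

For $k\ge2$, \eqref{eq:split} gives $\kappa_0(x_{k-1})\,l_k\le2\lambda$, so
$x_k/x_{k-1}\to1$. Put $\omega_k:=\kappa_0(x_k)\,l_k/\lambda$. Together with
Lemma~\ref{lem:twist}(ii), we obtain $1<\omega_k\le2+o(1)$. The $k$th term of
\eqref{eq:lagrangian} is therefore
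\begin{equation}\label{eq:blockvalue}
 \frac{\lambda l_k^2}{2}-(1+o(1))\frac{\kappa_0(x_k)\,l_k^3}{6}
 =\lambda^2\Bigl(\frac38-\frac{(\omega_k-3/2)^2}{6}+o(1)\Bigr)
 \int_{x_k}^{x_{k-1}}\frac{\de u}{\kappa_0(u)} .
\end{equation}

For large $n$, compare $\bx$ with the sequence that agrees with it up to $x_n$ and
then follows the rule $y\mapsto y-3\lambda/(2\kappa_0(y))$. This sequence stays
positive and tends to zero. Its new blocks satisfy \eqref{eq:blockvalue} with
$\omega_k=3/2+o(1)$, uniformly as $n\to\infty$. Define $\omega(u):=\omega_k$ on
the $k$th block of $\bx$. The optimality of $\bx$ then implies
\[
 \int_0^{x_n}\frac{(\omega(u)-3/2)^2}{\kappa_0(u)}\de u
 =o\Bigl(\int_0^{x_n}\frac{\de u}{\kappa_0(u)}\Bigr)
 =o\Bigl(\frac{x_n}{\kappa_0(x_n)}\Bigr).
\]
As $\kappa_0$ varies by a bounded factor on $[t/2,t]$, it follows that
$t^{-1}\int_{t/2}^t(\omega-3/2)^2\de u\to0$ as $t\downarrow0$. We sum over dyadic
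intervals and use $\omega>1$ and $K(0+)=\infty$ to get
\[
 \int_t^{x_1}\frac{\kappa_0(u)}{\omega(u)}\de u\sim\frac23K(t)
 \qquad(t\downarrow0).
\]
The $k$th block contributes $\lambda(1+o(1))$ to the left-hand side. Taking
$t=x_k$ proves \eqref{eq:tail}.

Thus, for $\lambda<\lambda^*$, every maximizer satisfies \eqref{eq:recursion} and
\eqref{eq:tail}. This proves the existence claim of Theorem~\ref{thm:family}.
Lemma~\ref{lem:comparison} gives the uniqueness claims of both theorems.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:boundary} and the corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
Set $C_\lambda:=W$ for $\lambda\ge\lambda^*$. By Theorem~\ref{thm:solution},
\begin{equation}\label{eq:support}
 D_\kappa(C)\ge D_\kappa(C_\lambda)
 -\frac\lambda4\bigl(\tau(C)-\tau(C_\lambda)\bigr)
 \qquad\text{for all }C\in\CC .
\end{equation}
In particular, $d_\kappa(\tau(C_\lambda))=D_\kappa(C_\lambda)$.

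\smallskip
\emph{Every value of $\tau$ occurs once.}
The function \eqref{eq:lagrangian} is jointly continuous in $(\lambda,\bx)$ and
has a unique maximizer on the compact set $\XX$. That maximizer, and with it
$\tau(C_\lambda)$, is therefore continuous in $\lambda$. Comparison with $M$ gives
$D_\kappa(C_\lambda)\le\lambda/2$. Since $\kappa>0$, this forces $C_\lambda\to M$
as $\lambda\downarrow0$. Comparison with $W$ gives
$1+\tau(C_\lambda)\le4D_\kappa(W)/\lambda$. Hence $\tau(C_\lambda)\to-1$ as
$\lambda\uparrow\lambda^*$, whether $\lambda^*$ is finite or not. For
$0<\lambda<\lambda^*$ we have $\tau(C_\lambda)\in(-1,1)$ by \eqref{eq:values}, so
the map is onto this interval.

Suppose that $\tau(C_\lambda)=\tau(C_\mu)$ with $\lambda,\mu<\lambda^*$. Then the
two defects agree, so $C_\mu$ maximizes $\LL_\lambda$ and $\bx^\mu=\bx^\lambda$.
Since $l_1>l_2$ by Lemma~\ref{lem:twist}(i), the recursion gives $\lambda=\mu$.
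The map is thus a continuous decreasing bijection.

\smallskip
\emph{Strict convexity and uniqueness.}
Suppose that $C$ gives equality in \eqref{eq:support}. The random block copula
from Theorem~\ref{thm:domination} has
$\mathbb E\,\LL_\lambda(C_\bx)\ge\LL_\lambda(C)$, so it equals $C_\lambda$ almost
surely. Hence $\tau(C)=\tau(C_\lambda)$. Every interior point of the graph of
$d_\kappa$ therefore has a supporting line that touches the graph nowhere else,
which proves strict convexity.

Theorem~\ref{thm:domination} also gives $\iint\tilde\kappa\,(C_\lambda-C)\ge0$ for
every weight $\tilde\kappa$, with equality for $\tilde\kappa=\kappa$. Let $f$ be
smooth with compact support in $(0,1)^2$. If both partial derivatives of $\kappa$
are negative, then $\kappa\pm\varepsilon f$ are weights for small
$\varepsilon>0$. It follows that $\iint f\,(C_\lambda-C)=0$ for all such $f$, and
so $C=C_\lambda$.
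\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pearson}]
For either marginal, write $\mu:=\bar F/f$ and $w(u):=1/f(\bar F^{-1}(u))$.
Differentiating $uw(u)=\mu(\bar F^{-1}(u))$ gives
\[
 -\frac{u\,w'(u)}{w(u)}=1+\mu'\bigl(\bar F^{-1}(u)\bigr).
\]
A positive concave function on $(\alpha,\infty)$ has a non-negative,
non-increasing derivative. The right-hand side is therefore at least one and
non-decreasing in $u$. The elasticity of $\kappa(u,v)=w_X(u)w_Y(v)$ is the sum of
two such terms. Moreover, $\iint\kappa\,(M-W)$ is the difference between the
comonotonic and countermonotonic covariances, which is finite. Thus $\kappa$ is
steep and has negative partial derivatives. Since $(X,Y)$ and
$(\bar F_X(X),\bar F_Y(Y))$ have the same Kendall's tau,
Theorem~\ref{thm:boundary} and \eqref{eq:pearson} give the result.

The Mills ratio is constant for exponential laws and affine for Pareto laws. For
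unit scale and shape $p\le1$, it is $x^{1-p}/p$ for the Weibull law and
$\int_0^\infty(x/(x+s))^{1-p}e^{-s}\de s$ for the gamma law. All these functions
are concave.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blest}]
For $\kappa(u,v)=2(1-u)$ we have $\nu-\tau=12\LL_{1/3}$ and
$g(a,b)=(1-a)^2-(1-b)^2$. By Theorem~\ref{thm:domination}, some block copula
maximizes this functional. Put $y_k:=1-x_k$. As in Step~1 of the proof of
Theorem~\ref{thm:solution}, $y_k\to1$.

Suppose that there are at least three blocks. Stationarity of
\eqref{eq:lagrangian} in $y_1$ reads
\[
 2-s=y_1^2\,s(3-s^2),\qquad s:=y_2/y_1\in(1,2].
\]
This excludes $s=2$. Since $s(3-s^2)<\frac52(2-s)$ on $[1,2]$, it also gives
$y_1^2>2/5$. The mean of $g$ over pairs with one point in the second block and one
in the third is then
\[
 \frac{(y_3-y_1)(y_1+y_2+y_3)}{3}\le\frac{2-y_1-y_1^2}{3}<\frac13 .
\]
Merging these two blocks would increase \eqref{eq:lagrangian}, a contradiction.

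With at most two blocks, $\nu-\tau=4y_1^2(1-y_1)$. Its maximum is $16/27$,
attained at $y_1=2/3$. The reflection $V\mapsto1-V$ changes the signs of both $\nu$
and $\tau$, which gives the bound on $|\nu-\tau|$. Averaging the upper bound over
$C$ and its transpose gives the bound on $\eta-\tau$. It is sharp because block
copulas are symmetric.
\end{proof}

\end{document}
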